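# When Does a Faster Clock Help the Kelly Bettor?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kelly bettor may update a position only when a random clock rings. We ask which changes of clock are certain to improve the optimal growth rate. Returns are i.i.d., there are finitely many assets, and there are no short sales, borrowing or transaction costs. Waiting times are i.i.d. with finite mean, independent of the returns, and not revealed in advance.

Shortening every wait by a common factor can destroy almost all growth. Our main theorem shows that raising the *hazard rate* of the waiting time never hurts, and strictly helps unless one asset is dominant. This is the weakest sufficient condition that is invariant under increasing relabelings of time. The case of periodic clocks gives the two conjectures of Hsieh, Barmish and Gubner. Their monotonicity conjecture fails for the multiples of every other integer-valued clock, even for an even-money coin.

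We also determine all possible finite frequency profiles. Every positive, strictly decreasing finite sequence is the optimal growth rate of some market as a function of the period, and all of its sufficiently small multiples arise from a single bet.

## I. INTRODUCTION

Kelly's criterion [1] selects bets by maximizing expected logarithmic growth. In [2], Hsieh, Barmish and Gubner add the requirement that each wager ride for $n$ steps, and they study the resulting optimum $g_n^*$. They conjecture that $g_n^*$ is non-increasing. They also conjecture that, for a favorable bet with return $X$, it is constant only when the *sufficient attractiveness* inequality $\mathbb E[1/(1+X)]\le 1$ holds.

Subsequent papers extend sufficient attractiveness to portfolios through the notion of a dominant asset [3], prove $g_n^*\le g_1^*$ for one stock [4], and show that holding only one asset is optimal exactly when it is dominant [5]. For geometric Brownian motion, very fast and very slow rebalancing are analyzed in [6].

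Behind these conjectures is the general question of whether quicker access to the market is always valuable. In practice, access is often random, since orders fail and counterparties must be found. Models of illiquidity such as [7]–[9] use Poisson arrivals. There the comparison is easy, because a fast bettor can imitate a slow one by ignoring some opportunities. For general waiting times, no such imitation is available. In addition, one portfolio must serve for all possible lengths of the wait.

We obtain three results for i.i.d. returns, long-only portfolios without transaction costs, and renewal clocks which are independent of the returns and have finite mean.

1. *Shorter waits can be worse* (Theorem 1). Suppose each attempted update fails independently with a fixed probability in $(0,1)$. There are markets in which attempts every three steps earn a growth rate bounded away from zero, while attempts every two steps earn almost nothing.
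2. *A higher hazard rate is never worse* (Theorem 2, the main result). It suffices that, at every elapsed time since the last update, the conditional probability of the next one be at least as large. We identify the equality case and prove a converse for comparisons which are invariant under relabeling of time.
3. *For periodic clocks, monotonicity is the only constraint* (Theorem 3). A finite positive sequence equals $(g_1^*,\dots,g_N^*)$ for some market if and only if it is constant or strictly decreasing.

Two ingredients are known. The first is the variational description of log-optimal growth by relative entropy and mutual information; see Csiszár and Tusnády [10] and Robson, Samuelson and Steiner [11]. The second is Han's inequality [12]. Together, these handle periodic clocks. The main new step is the argument in Section IV, which shows that interrupting a random wait cannot harm an optimally chosen portfolio.

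The nearest analogue we know is due to Newton and Vega Coso [13]. For exit probabilities under stochastic resetting, they use hazard-ordered clocks and show that the usual stochastic order is insufficient.

**Control-Theoretic Interpretation**: As in [2], the investment is a linear feedback on the account value with gain $K$. A random clock models an unreliable link between the controller and the market. Theorem 1 says that sampling faster over a lossy link can degrade optimal performance. Theorem 2 says that extra updates which restart the timer cannot do so.

## II. PROBLEM FORMULATION

There are assets $i=0,1,\dots,m$, with Asset 0 being cash. The return vectors $X(k)$, $k\ge0$, are i.i.d., and their components may be dependent. With $R_i(k)\doteq1+X_i(k)$, we assume
$$
R_0(k)=1,\qquad R_i(k)\ge0,\qquad \bar g\doteq\mathbb E\big[\log\max_iR_i(0)\big]<\infty .
$$
We call this a *market*. Portfolios $K$ belong to the unit simplex $\mathcal K$. A *single bet* is the case $m=1$, for which we identify $K$ with the fraction in $[0,1]$ that is wagered. Put
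$$
Z_i(n)\doteq\prod_{k=0}^{n-1}R_i(k),\qquad V_n(K)\doteq\sum_iK_iZ_i(n),\qquad G_n(K)\doteq\mathbb E[\log V_n(K)].
$$

A *clock* is a positive integer-valued random variable $T$ with finite mean, independent of the returns. The waits between updates are independent copies of $T$. The bettor chooses $K$ without knowing the length of the coming wait. Performance is measured by
$$
g_T(K)\doteq\frac{\mathbb E[G_T(K)]}{\mathbb E[T]},\qquad g_T^*\doteq\max_{K\in\mathcal K}g_T(K).
$$
Fatou's lemma shows that $g_T$ is upper semicontinuous. Hence the maximum is attained, and $0\le g_T^*\le\bar g$. The constant clock $T=n$ gives the quantity $g_n^*$ of [2].

Following [3], we call Asset $j$ *dominant* if $R_j(0)>0$ almost surely and $\mathbb E[R_i(0)/R_j(0)]\le1$ for all $i$.

**Remarks**: By the strong law of large numbers, $g_T(K)$ is the almost sure growth per step, measured at the update times. Since successive holding periods are i.i.d., letting $K$ depend on the past does not improve this rate [14]. A constant interest rate can be absorbed by discounting.

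## III. RESULTS FOR BERNOULLI BETS

A *Bernoulli bet* has $R=M>1$ with probability $p$, and $R=0$ otherwise. The even-money coin of [2] has $M=2$. We compare the clocks $nT$ and $n'T$ for $n<n'$, so that every wait under the first is shorter than the corresponding wait under the second.

**Theorem 1**: *Let $T$ be a non-constant clock whose two smallest possible values are $a<b$. Let $n,n'$ be positive integers with $n<n'<nb/a$.*

*(a) There is $c>0$ such that, for every $\varepsilon>0$, some market of independent Bernoulli bets has $g^*_{nT}<\varepsilon$ and $g^*_{n'T}>c$.*

*(b) For every $\varepsilon>0$, some single Bernoulli bet has $g^*_{nT}<\varepsilon g^*_{n'T}$.*

*(c) For every $\varepsilon>0$, there are an even-money coin with $1/2<p<1$ and an integer $N$ such that $g^*_{NnT}<\varepsilon g^*_{Nn'T}$.*

**Proof**: Put $\theta\doteq P(T=a)\in(0,1)$, and choose $w>1$ with
$$
\theta w^{na}<1<\gamma\doteq\theta w^{n'a}.
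$$
Consider $m$ independent Bernoulli bets with $M>w$ and $p=w/M$.

We first bound the performance of the faster clock. Let $B$ be the event that $T\ge b$ and at least one bet wins its first $nb$ flips. Since $\log V_{nT}(K)\le nT\log M$, independence gives
$$
\mathbb E[\log V_{nT}(K);B]\le mp^{nb}\,n\,\mathbb E[T]\log M .
$$
On $B^c$, we use $\log V_{nT}(K)\le\sum_{i\ge1}K_i(Z_i(nT)-1)$. All the bets are worthless on $B^c\cap\{T\ge b\}$, so
$$
\mathbb E[Z_i(nT)-1;B^c]=\theta w^{na}-P(B^c)\le\theta w^{na}-1+mp^{nb}.
$$
Therefore
$$
g^*_{nT}\le mp^{nb}\log M\quad\text{whenever}\quad mp^{nb}\le1-\theta w^{na}.\tag{1}
$$

For the slower clock, we use Kelly's formula. If $0<1/L<x<1$, then
$$
\max_{K\in[0,1]}\big\{x\log(1-K+KL)+(1-x)\log(1-K)\big\}=d(x\|1/L),\tag{2}
$$
where $d(x\|y)\doteq x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. The maximizer is $K=(xL-1)/(L-1)\in(0,1)$.

To prove (a), take $m=\lceil p^{-(nb+n'a)/2}\rceil$ and let $M\to\infty$. Since $n'a<nb$, the bound (1) tends to zero, while $mp^{n'a}\to\infty$. By Chebyshev's inequality, $m^{-1}\sum_{i\ge1}Z_i(n'a)\to w^{n'a}$ in probability. Spread a fixed stake $K<1$ equally over the bets. The account is always at least $1-K$, so Fatou's lemma and (2) give
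$$
\liminf_{M\to\infty}g^*_{n'T}\ge\frac{d(\theta\|w^{-n'a})}{n'\mathbb E[T]}>0.\tag{3}
$$

To prove (b), take $m=1$ and $L=M^{n'a}$. With probability $\gamma/L$, we have $T=a$ and all $n'a$ flips are won. Using (2) and $d(x\|y)\ge x\log(x/y)-x+y$, we obtain
$$
g^*_{n'T}\ge\frac{\gamma\log\gamma-\gamma+1}{n'\,\mathbb E[T]\,M^{n'a}}>0.\tag{4}
$$
The ratio of the bounds (1) and (4) is $O(M^{n'a-nb}\log M)$, which tends to zero.

To prove (c), take $m=1$ and $M=2$, and replace $(n,n',w)$ by $(Nn,Nn',w^{1/N})$. This leaves $\gamma$ and $\theta w^{na}$ unchanged. For large $N$, we have $1/2<p<1$ and (1) applies. The ratio of the two bounds is $O(N2^{-N(nb-n'a)})$. $\square$

**Remarks**: Suppose each attempted update fails independently with probability $1/2$. Then $T$ is geometric, with $a=1$, $b=2$, $\theta=1/2$ and $\mathbb E[T]=2$. For $n=2$, $n'=3$ and $w=1.4$, the right side of (3) exceeds $0.006$. Thus attempts every three steps earn more than $0.6\%$ per step, while attempts every two steps earn arbitrarily little.

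The reason is that a missed update exposes the entire stake to loss. Three steps earn enough to pay for this risk, and two do not. Part (a) uses many assets, and in (b) and (c) both growth rates are small.

## IV. THE HAZARD RATE THEOREM

**Definition**: The *hazard rate* of a clock is $\eta_T(k)\doteq P(T=k\mid T\ge k)$. We write $S\le_{\rm hr}T$ if $\eta_S(k)\ge\eta_T(k)$ for every $k$ at which both are defined. A *relabeling* is a strictly increasing map $\phi$ of the positive integers into themselves with $\phi(n)-n$ bounded.

This is the usual hazard rate order [15]. It is preserved by relabelings, since $\phi(T)$ has hazard rate $\eta_T(k)$ at $\phi(k)$ and zero at times outside the range of $\phi$.

**Theorem 2**: *Let $S$ and $T$ be clocks.*

*(a) If $S\le_{\rm hr}T$, then in every market each optimal portfolio $K$ for $T$ satisfies $g_S(K)\ge g_T^*$. In particular, $g_S^*\ge g_T^*$.*

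*(b) If $S\le_{\rm hr}T$ and their laws differ, then $g_S^*=g_T^*$ if and only if the market has a dominant asset.*

*(c) If $S\le_{\rm hr}T$ fails, there are a relabeling $\phi$ and a single Bernoulli bet with $g^*_{\phi(S)}<g^*_{\phi(T)}$.*

*Thus $S\le_{\rm hr}T$ if and only if $g^*_{\phi(S)}\ge g^*_{\phi(T)}$ for all markets and all relabelings.*

The proof uses relative entropy $D(q\|K)\doteq\sum_iq_i\log(q_i/K_i)$ and mutual information $I$. We need the chain rule, and the fact that $I(W;Y)$ is convex in the conditional law of $W$ given $Y$ when the law of $Y$ is fixed [16].

Write $X^n\doteq(X(0),\dots,X(n-1))$. A *label* is a random asset index $W$ jointly distributed with $X^n$. For $q\in\mathcal K$, define
$$
h_n(q)\doteq\frac1n\sup\big\{\mathbb E[\log Z_W(n)]-I(W;X^n):\ W\text{ has law }q\big\}\in[-\infty,\bar g].
$$

**Lemma**: *The functions $h_n$ are concave, satisfy $h_1\ge h_2\ge\cdots$, and obey*
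$$
G_n(K)\ge nh_n(q)-D(q\|K)\qquad\text{for all }K,q\in\mathcal K.\tag{5}
$$
*If $G_n(K)>-\infty$, let $\pi_i\doteq K_iZ_i(n)/V_n(K)$ and $q_n\doteq\mathbb E[\pi]$. Then (5) is an equality for $q=q_n$. If also $h_j(q_n)=h_n(q_n)$ for some $j<n$, then $\pi$ is almost surely constant.*

**Proof**: Given a label with law $q$, put $\omega_i\doteq P(W=i\mid X^n)$. Jensen's inequality gives
$$
\log V_n(K)\ge\sum_i\omega_i\log\frac{K_iZ_i(n)}{\omega_i},
$$
with equality for $\omega=\pi$. The right side has expectation
$$
\mathbb E[\log Z_W(n)]-I(W;X^n)-D(q\|K).
$$
This proves (5) and its equality case. It also shows that $\omega=\pi$ attains the supremum defining $h_n(q_n)$. Concavity follows because $q$ and $\mathbb E[\log Z_W(n)]$ are linear in $\omega$, while $I(W;X^n)$ is convex.

For monotonicity, average $\omega$ over all permutations of the $n$ returns. This preserves $q$ and $\mathbb E[\log Z_W(n)]$ and does not increase the information. We may therefore assume that the returns are exchangeable given $W$. Then $\mathbb E[\log Z_W(j)]/j$ is the same for all $j\le n$.

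By independence of the returns,
$$
d_k\doteq I(W;X(k)\mid X^k)=I(X(k);W,X^k),\qquad 0\le k<n.
$$
Exchangeability gives $d_{k+1}\ge I(X(k+1);W,X^k)=d_k$. Hence $I(W;X^j)/j=(d_0+\dots+d_{j-1})/j$ is non-decreasing in $j$, which is Han's argument. Using the same label at horizon $j$ proves $h_j(q)\ge h_n(q)$.

Finally, the label with $\omega=\pi$ is already symmetric and is optimal. If $h_j(q_n)=h_n(q_n)$ with $j<n$, its increments must satisfy $d_0=\dots=d_{n-1}$. In particular, $I(X(0);X(1)\mid W)=d_1-d_0=0$. For each Borel set $A$, it follows that
$$
\mathbb E\big[P(X(0)\in A\mid W)^2\big]=P(X(0)\in A,\,X(1)\in A)=P(X(0)\in A)^2 .
$$
Thus $P(X(0)\in A\mid W)$ has variance zero, so $d_0=0$. Then $I(W;X^n)=0$, which means that $\pi$ is almost surely constant. $\square$

**Proof of Theorem 2(a)**: Fix an optimal $K$ for $T$, and put
$$
\lambda\doteq g_T^*,\qquad F_n(L)\doteq G_n(L)-n\lambda,\qquad f_n\doteq P(T=n),\qquad s_k\doteq P(T>k).
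$$
Then $\mathbb E[F_T(L)]\le0$ for all $L\in\mathcal K$, with equality at $L=K$. Writing $T\wedge k\doteq\min(T,k)$, we claim that
$$
\mathbb E[F_{T\wedge k}(K)]\ge0\qquad\text{for all }k\ge1.\tag{6}
$$
This is immediate when $s_k=0$.

All sums over $n$ below are restricted to $f_n>0$. For these $n$, $G_n(K)$ is finite. With $q_n$ as in the lemma and $\alpha_n\doteq h_n(q_n)-\lambda$, we have
$$
F_n(K)=n\alpha_n-D(q_n\|K).\tag{7}
$$
The divergences here are bounded, because each $q_n$ is supported on the support of $K$. Also, $F_n(K)\le n\bar g$ and $\mathbb E[F_T(K)]=0$. Hence $\sum_nf_nn|\alpha_n|<\infty$.

For $k\ge1$ with $s_k>0$, define
$$
Q_k\doteq\frac1{s_k}\sum_{n>k}f_nq_n,\qquad A_k\doteq\frac1{s_k}\sum_{n>k}f_n\alpha_n,
$$
$$
J_k\doteq\sum_{n>k}f_nD(q_n\|Q_k),\qquad C_k\doteq\sum_{n>k}f_n(n-k)\alpha_n-J_k .
$$
Set $J_k=C_k=0$ when $s_k=0$. Expanding the logarithms gives, for $s_k>0$ and $L\in\mathcal K$,
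$$
\sum_{n>k}f_nD(q_n\|L)=J_k+s_kD(Q_k\|L).\tag{8}
$$
Concavity and monotonicity of the functions $h_j$ give, for $j\le k$,
$$
h_j(Q_k)-\lambda\ \ge\ \frac1{s_k}\sum_{n>k}f_n\big(h_j(q_n)-\lambda\big)\ \ge\ A_k .\tag{9}
$$

We now establish three inequalities for $s_k>0$.

First, $C_k$ bounds the loss caused by stopping at time $k$. Indeed, (5) and (7)–(9) yield
$$
\begin{aligned}
-\mathbb E[F_{T\wedge k}(K)]&=\sum_{n>k}f_nF_n(K)-s_kF_k(K)\\
&\le\sum_{n>k}f_n\big[n\alpha_n-D(q_n\|K)\big]-s_k\big[kA_k-D(Q_k\|K)\big]=C_k .
\end{aligned}\tag{10}
$$

Second, we test the optimality of $K$ against the portfolio $Q_k$. Apply (5) with $q=Q_k$ for $n\le k$, and with $q=q_n$ for $n>k$. By (9),
$$
0\ge\mathbb E[F_T(Q_k)]\ge\sum_{n\le k}f_nnA_k+\sum_{n>k}f_n\big[n\alpha_n-D(q_n\|Q_k)\big]=A_k\,\mathbb E[T\wedge k]+C_k .\tag{11}
$$

Third, $J_{k+1}\le J_k$. This is trivial if $s_{k+1}=0$, and otherwise follows from (8) at index $k+1$ with $L=Q_k$. Therefore
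$$
C_{k+1}-C_k=-s_kA_k+J_k-J_{k+1}\ge-s_kA_k .\tag{12}
$$

Suppose that $C_k>0$ for some $k$. Then $s_k>0$, inequality (11) gives $A_k<0$, and (12) gives $C_{k+1}>C_k$. By induction, $C_l\ge C_k>0$ for every $l\ge k$. This contradicts
$$
C_l\le\sum_{n>l}f_nn|\alpha_n|\longrightarrow0 .
$$
Hence every $C_k\le0$, and (6) follows from (10).

Now let $S\le_{\rm hr}T$. If $T$ has a largest possible value, its hazard rate there is one, so $S$ cannot exceed that value. Thus the ratio $P(S>k)/P(T>k)$, with $0/0\doteq0$, is well defined. It is non-increasing and equals one at $k=0$. It is therefore $P(U>k)$ for some $U$ with values in $\{1,2,\dots,\infty\}$.

Taking $U$ independent of $T$, we see that $T\wedge U$ has the law of $S$. Consequently,
$$
\mathbb E[F_S(K)]=\sum_{1\le k\le\infty}P(U=k)\,\mathbb E[F_{T\wedge k}(K)]\ge0 .\tag{13}
$$
The interchange is justified by $F_n(K)\le n\bar g$. Inequality (13) says that $g_S(K)\ge\lambda$. $\square$

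**Proof of Theorem 2(b)**: If Asset $j$ is dominant, then Jensen's inequality gives, as in [3],
$$
G_n(L)-n\,\mathbb E[\log R_j(0)]\le\log\sum_iL_i\big(\mathbb E[R_i(0)/R_j(0)]\big)^n\le0 .
$$
Thus every clock has optimal growth rate $\mathbb E[\log R_j(0)]$.

Conversely, suppose that $g_S^*=g_T^*$, so that (13) is an equality. Since the laws differ, some finite $k$ has $P(U=k)>0$ and $s_k>0$. For this $k$, the left side of (10) is zero and $C_k\le0$. Hence (10) is an equality, and so is (9) with $j=k$.

Choose $n>k$ with $f_n>0$. Then $h_k(q_n)=h_n(q_n)$, and the lemma shows that the terminal weights $\pi$ at horizon $n$ are constant.

Choose $j$ with $\pi_j>0$. Then $R_j(0)>0$ almost surely, and $Z_i(n)/Z_j(n)$ is constant whenever $K_i>0$. A product of nonnegative i.i.d. variables is constant only if its factors are. Hence all the assets held have gross returns which are constant multiples of $R_j$. Let Asset $l$ have the largest multiple. It does at least as well as $K$ at every horizon, so holding it alone is optimal for $T$.

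Move a fraction $\varepsilon$ from Asset $l$ to any Asset $i$. Dividing the resulting optimality inequality by $\varepsilon$ and letting $\varepsilon\downarrow0$, monotone convergence gives
$$
1\ge\mathbb E\left[\frac{Z_i(T)}{Z_l(T)}\right]=\sum_nf_n\left(\mathbb E\left[\frac{R_i(0)}{R_l(0)}\right]\right)^n .
$$
Therefore Asset $l$ is dominant. $\square$

**Proof of Theorem 2(c)**: For a single bet,
$$
V_n(K)\le\max(1,Z_1(n))\le2V_n(1/2).
$$
Hence, for a Bernoulli bet with fixed $p$ and any clock $T$,
$$
\lim_{M\to\infty}\frac{g_T^*}{\log M}=\frac{\mathbb E[Tp^T]}{\mathbb E[T]} .\tag{14}
$$
Choose $j$ with $\eta_S(j)<\eta_T(j)$, and put
$$
\phi(n)\doteq n+N\mathbf 1_{\{n\ge j\}}+N\mathbf 1_{\{n>j\}},\qquad p\doteq2^{-1/N}.
$$
As $N\to\infty$, dominated convergence gives
$$
\frac{\mathbb E[\phi(T)p^{\phi(T)}]}{\mathbb E[\phi(T)]}\longrightarrow\frac{\frac12P(T=j)+\frac12P(T>j)}{P(T=j)+2P(T>j)}=\frac1{2(2-\eta_T(j))}.
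$$
The corresponding limit for $S$ is strictly smaller. It remains to fix a large $N$ and apply (14) to $\phi(S)$ and $\phi(T)$. $\square$

**Corollary 1**: *In every market, $g_n^*$ is constant if there is a dominant asset and strictly decreasing otherwise. For a clock $T$, the sequence $(g^*_{nT})_{n\ge1}$ is non-increasing for every even-money coin if and only if $T$ is constant.*

**Proof**: Constant clocks satisfy $n\le_{\rm hr}n+1$, so Theorem 2 gives the first assertion and the "if" part of the second. For non-constant $T$, apply Theorem 1(c) with $n$ large and $n'=n+1$. $\square$

**Corollary 2**: *Suppose that the log prices form a Lévy process $Y$ with $\mathbb E\|Y(1)\|<\infty$. Let $S,T$ be positive real waiting times with finite means, independent of $Y$, and define $g_S^*,g_T^*$ as before. If*
$$
P(S>u)P(T>t)\le P(S>t)P(T>u)\qquad\text{for all }0\le t\le u,
$$
*then $g_S^*\ge g_T^*$.*

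**Proof**: Round both waiting times up to multiples of $\Delta$. The rounded clocks are hazard ordered, so Theorem 2 applies. Uniformly in $K$, rounding changes the expected log return by at most $\sup_{t\le\Delta}\mathbb E\|Y(t)\|_\infty$. It changes the mean wait by at most $\Delta$. Both errors vanish as $\Delta\to0$. $\square$

**Remarks**: For a single bet with $\mathbb E[X(0)]>0$, cash is not dominant, and dominance of the bet is sufficient attractiveness. Thus Corollary 1 contains both conjectures of [2].

Corollary 2 applies to $S=cT$ with $0<c<1$ whenever $\log T$ has a log-concave density. Uniformly speeding up gamma, Weibull or lognormal waits is therefore safe, in contrast to Theorem 1.

The relabeling in Theorem 2(c) cannot be omitted. Let $S$ be uniform on $\{1,3\}$, and let $T$ be the sum of two independent copies of $S$. Then $\eta_S(2)<\eta_T(2)$. Nevertheless, $g_S^*\ge g_T^*$ in every market, since the first bettor can skip every other update.

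## V. WHICH FREQUENCY PROFILES ARE POSSIBLE?

We now return to the first question of [2], namely how $g_n^*$ can vary with $n$. One might expect a further law, such as convexity, at least for a single bet. The next theorem rules this out.

**Theorem 3**: *Let $a_1>a_2>\dots>a_N>0$.*

*(a) For every sufficiently small $\delta>0$, there is a single bet with at most $N+2$ outcomes and $X\ge-1/2$ such that $g_n^*=\delta a_n$ for all $n\le N$.*

*(b) There is a market with finitely many outcomes such that $g_n^*=a_n$ for all $n\le N$.*

*Consequently, a finite positive sequence equals $(g_1^*,\dots,g_N^*)$ for some market if and only if it is constant or strictly decreasing.*

**Proof**: For (a), we may rescale so that $a_1<1$. Fix a closed cube $\mathcal Y$ centered at $(a_1,\dots,a_N)$ and contained in $\{1>y_1>\dots>y_N>0\}$. Put $\ell\doteq2N+3$. For $y\in\mathcal Y$ and large $t$, define a fair gross return $\xi$ with the following outcomes:

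- a *small prize* $t^2$, with probability $1/(4t^2)$;
- for $1\le j\le N$, a *large prize* $u_j\doteq t^{\ell-2(j-1)}$, with probability $t^{-1-y_j}/u_j$;
- otherwise, the value $r$ for which $\mathbb E[\xi]=1$.

Since $r\to3/4$, we may assume that $1/2\le r\le1$. The actual bet pays a *jackpot* $R=t^\ell$ with probability $\rho\doteq t^{-\ell-1}$, and otherwise pays $\xi$. As $u_1=t^\ell$, there are $N+2$ outcomes. All estimates below are uniform on $\mathcal Y$ as $t\to\infty$.

Fix $n\le N$, let $Z$ be a product of $n$ independent copies of $\xi$, and put
$$
\Pi(K)\doteq-\mathbb E[\log(1-K+KZ)],\qquad\kappa\doteq t^{y_n-\ell}.
$$
The function $\Pi$ is convex and nonnegative, with $\Pi(0)=0$. We first show that, for constants $c_1,c_2>0$,
$$
c_1\rho\le\Pi(\kappa)\le c_2\rho .\tag{15}
$$
Since $\mathbb E[Z]=1$, we have $\Pi(\kappa)=\mathbb E[\psi(\kappa(Z-1))]$, where $\psi(x)\doteq x-\log(1+x)\ge0$. We use $\psi(x)\ge x/4$ for $x\ge1$, and $\psi(x)\le\min(x^2,|x|)$ for $x\ge-1/2$.

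The prize $u_n$ followed by $n-1$ small prizes gives $Z=t^\ell$. This event has probability $4^{1-n}\rho t^{-y_n}$, and on it $\kappa(Z-1)\ge t^{y_n}/2\ge1$. The lower bound in (15) follows.

For the upper bound, write
$$
\Pi(\kappa)\le\kappa^2+\kappa\,\widetilde{\mathbb E}[\min(\kappa Z,1)],
$$
where $\widetilde{\mathbb E}$ refers to the probability measure with density $Z$. Under this measure, the factors are independent and equal $u_j$ with probability $t^{-1-y_j}$. There are four cases.

- If there is no large prize, then $\kappa Z\le t^{1-\ell+2N}=t^{-2}$.
- Two or more large prizes occur with probability $O(t^{-2})$.
- Exactly one large prize, with index $j>n$, occurs with probability $O(t^{-1})$. In this case $\kappa Z\le t^{-1}$.
- Exactly one large prize, with index $j\le n$, occurs with probability $O(t^{-1-y_n})$, because $y_j\ge y_n$.

Since also $\kappa\le t^{-2}$, we obtain $\Pi(\kappa)=O(\kappa t^{-1-y_n})=O(\rho)$. This proves (15).

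Next, let $B$ count the jackpots in $n$ steps, and put $\rho_n\doteq P(B\ge1)=n\rho+O(\rho^2)$. Then
$$
G_n(K)=-(1-\rho_n)\Pi(K)+\mathbb E[\log V_n(K);B\ge1].
$$
On $\{B\ge1\}$, we have $V_n(\kappa)\ge2^{-N}t^{y_n}$. Hence $G_n(\kappa)\ge n\rho y_n\log t-O(\rho)$.

In the other direction, on $\{B\ge1\}$ Jensen's inequality gives
$$
\mathbb E[\log V_n(K)\mid B]\le\log(1+Kt^{\ell B})\le(B-1)\ell\log t+y_n\log t+\log(1+K/\kappa).
$$
Also, $\mathbb E[(B-1)^+]=O(\rho^2)$. Convexity, nonnegativity and (15) give $\Pi(K)\ge c_1\rho(K/\kappa-1)$ for all $K\in[0,1]$. Therefore
$$
G_n(K)\le n\rho y_n\log t+O(\rho)+\rho\sup_{x\ge0}\Big[N\log(1+x)-\frac{c_1}2(x-1)\Big].
$$
The supremum is finite. Combining the two bounds,
$$
\Gamma_t(y)\doteq\frac{(g_1^*,\dots,g_N^*)}{\rho\log t}=y+O(1/\log t).
$$

The map $\Gamma_t$ is continuous, since the outcomes are positive and they and their probabilities depend continuously on $y$. For every sufficiently large $t$, the map
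$$
y\longmapsto(a_1,\dots,a_N)+y-\Gamma_t(y)
$$
sends $\mathcal Y$ into itself. Brouwer's theorem gives a fixed point, at which $g_n^*=a_n\rho\log t$ for all $n\le N$. As $t$ varies, $\rho\log t$ takes every sufficiently small positive value. This proves (a).

For (b), apply (a) with $\delta=1/\nu$ for a large integer $\nu$, and take $\nu$ independent copies $R^{(i)}$ of that bet. For each $A\subseteq\{1,\dots,\nu\}$, form an asset with gross return $\prod_{i\in A}R^{(i)}$. The empty set gives cash.

Fix $n\le N$, and let $K$ be optimal for one copy. Its account value $V^{(i)}$ and compounded return $Z^{(i)}$ satisfy the first-order conditions
$$
\mathbb E[1/V^{(i)}]\le1,\qquad \mathbb E[Z^{(i)}/V^{(i)}]\le1.
$$
The weights $K^{|A|}(1-K)^{\nu-|A|}$ produce the account value $V=\prod_iV^{(i)}$. By independence, $\mathbb E[Z_A(n)/V]\le1$ for every $A$. Jensen's inequality shows that these weights are optimal, and their growth rate is $\nu\delta a_n=a_n$.

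The final assertion follows from (b) and Corollary 1, since a deterministic asset realizes any positive constant sequence. $\square$

A *calendar* divides a horizon of $N$ steps into holding periods $n_1,\dots,n_r$ which are announced in advance. Its optimal expected log return is $\sum_in_ig^*_{n_i}$. Let
$$
\Lambda(k)\doteq\sum_{i:\,n_i\le k}n_i
$$
be the total time it spends in holding periods of length at most $k$.

**Corollary 3**: *For two calendars with the same horizon $N$ and functions $\Lambda,\Lambda'$, the following are equivalent: the first is at least as good in every market; it is at least as good for every single bet; and $\Lambda(k)\ge\Lambda'(k)$ for all $k$.*

**Proof**: Summation by parts shows that the difference in performance is
$$
\sum_{k<N}\big(\Lambda(k)-\Lambda'(k)\big)\big(g_k^*-g_{k+1}^*\big).
$$
By Corollary 1, the second factors are nonnegative. By Theorem 3(a), a single bet can make them proportional to any positive vector. $\square$

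**Remarks**: Equal spacing need not be best. Each of the calendars $(2,2)$ and $(1,3)$ strictly beats the other for some bet.

Theorem 3 also bears on transaction costs. Suppose each update multiplies the whole account by $e^{-c}$, so that net growth is $g_n^*-c/n$. This differs from the fee on the stake used in [2]. Given any numbers $z_1,\dots,z_N$, take $a_n=1+1/n+\varepsilon z_n$ with $\varepsilon>0$ small, and take $c=\delta$. Net growth is then $\delta(1+\varepsilon z_n)$. Hence every ranking of the periods $1,\dots,N$ occurs for some single bet with an arbitrarily small fee.

## VI. CONCLUSION AND FUTURE WORK

For long-only Kelly betting on i.i.d. returns with an independent renewal clock and no transaction costs, raising the hazard rate never lowers optimal growth. It strictly raises growth unless an asset is dominant. Merely shortening the waits can have the opposite effect. For schedules known in advance, we determined all positive finite frequency profiles and the exact condition under which one calendar is always at least as good as another.

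Theorem 2 is exact among comparisons which are invariant under relabeling of time. It does not characterize all pairs of clocks on a fixed time scale for which $g_S^*\ge g_T^*$ in every market, and that problem remains open. A second problem is whether the hazard rate theorem holds when some assets can be traded freely while the others wait for the clock.
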